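# Intersection Connects the Clusters: How Few Entries Innovation Search Can Keep

Claude

*Autonomous unpublished manuscript*

**Abstract.** Innovation Pursuit (iPursuit) keeps a few dominant entries in each row of its affinity matrix before spectral clustering. Existing analyses control false connections and treat the intersection of the subspaces as an obstacle. This paper asks how many entries must be kept for the clusters to stay connected, and shows that here the intersection helps. Let subspaces of dimension $m\ge8$ share $s\ge1$ dimensions, and put $d=m-s-1\ge1$. As the number $n$ of random points per cluster grows, $q$ entries per row suffice if and only if
$$q\ge2\quad\text{and}\quad s\big((d+3)q-2\big)>d^2 .$$
Thus about $m/s$ entries are needed, independently of $n$, and two suffice when $s\ge m/3$. Nearest-neighbor graphs need order $\log n$. We also prove that, for $m-s\ge6$, the enhancement that removes the intersection raises the requirement to order $\log n$.

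## I. Introduction

Subspace clustering groups data points according to the linear subspaces that contain them. Most methods build a graph on the points and apply spectral clustering. This is guaranteed to succeed when no edge joins two clusters and every cluster is connected. Li, Rahmani and Li [1] studied the first property for iPursuit on subspaces with a large common intersection, and proposed to improve the method by projecting the intersection away. This paper studies the second property.

### A. Previous Work

iPursuit is due to Rahmani and Atia [2]. The guarantees for its graph-based version show that the affinity matrix has no false connections [1], or that they are weak [3]. As noted in [3], neither conclusion implies exact clustering. We know of no connectivity result for the sparsified graph.

Sparse Subspace Clustering can disconnect clusters of dimension at least four [4], and a repair by post-processing is given in [5]. The closest guarantee to ours is that of Heckel and Bölcskei [6], whose thresholding method is exact with order $\log n$ neighbors per point in fixed dimension. This order is necessary for nearest-neighbor graphs [7], [8]. A constant degree is known to suffice when the neighbors are drawn at random from polynomially many candidates [9].

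The mechanism studied here is the preference of inner-product search for long vectors, described in [10]. Our proofs use the boundary rescaling of random polytopes [11], the wet-part estimate of Bárány and Larman [12], and Gale's lemma [13].

### B. Contributions

We determine exactly how many entries per row are needed. For a range of dimensions we also find the probability of disconnection up to logarithmic factors. This gives exact clustering guarantees with a bounded number of edges per point.

The reason is that iPursuit ranks points by inner products of their innovation components. When the subspaces intersect, these components have unequal lengths. All $n$ rows then choose among roughly $n^{1-s/(m-1)}$ long vectors, and their choices overlap. The enhancement of [1] equalizes the lengths, and we prove that this destroys the effect.

The results are asymptotic in $n$ with $m$ fixed, and concern noiseless data. The lower bounds produce small components, so they do not rule out a small clustering error.

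### C. Notation and Definitions

The matrix $\mathbf D$ has $n$ unit columns from each of $K\ge2$ subspaces of dimension $m$. As in [1], subspace $k$ has an orthonormal basis $[\mathbf U,\hat{\mathbf U}_k]$, where the $s$ columns of $\mathbf U$ span the intersection. A point of cluster $k$ is written
$$\mathbf d_j=\mathbf Ua_j+\hat{\mathbf U}_kb_j,\qquad u_j=b_j/\|b_j\|\in\mathbb S^d,\qquad d=m-s-1 .$$
Throughout, $m\ge8$ and $1\le s\le m-2$ are fixed.

We write $X\lesssim Y$ if $X\le(\log n)^CY$ for a constant $C$ and all large $n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-C})$ for every $C$. The volume of a set $E$ is $|E|$.

## II. Analysis of the Sparsified iPursuit Graph

### A. The iPursuit Algorithm

**Algorithm 1** ([1], [2], with $q$ entries kept).

1. For each $i$, find a solution $\mathbf c_i$ of
$$\min\|\mathbf c^T\mathbf D\|_1\quad\text{s.t.}\quad\mathbf c^T\mathbf d_i=1.\tag{1}$$
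2. Keep the $q$ largest entries in each row of $\mathbf W=(|\mathbf c_i^T\mathbf d_j|)$.
3. Apply spectral clustering to $\mathbf W+\mathbf W^T$.

The diagonal entry competes like any other. Our results hold for every choice of minimizers and every way of breaking ties.

**Definition 1.** The graph of $\mathbf W+\mathbf W^T$ is *exact* if its connected components are the $K$ clusters.

### B. Data Model

We assume that $[\mathbf U,\hat{\mathbf U}_1,\dots,\hat{\mathbf U}_K]$ has full column rank. This implies the Innovation Assumption of [1]. It holds generically once the ambient dimension is at least $s+K(m-s)$.

The vectors $(a_j,b_j)$ are independent and uniform on $\mathbb S^{m-1}\cap\{\|b\|\ge\beta\}$, with $\beta$ fixed.

1. *Truncated Model:* $0<\beta<1$. This keeps the points away from the intersection, which is the role of the parameter $t_3$ in [1].
2. *Semi-Random Model:* $\beta=0$, as in [1].

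Let $\mu_a$ and $\mu_b$ be the mean absolute values of one coordinate of $a_j$ and of $b_j$.

If $\mathbf c_i$ is orthogonal to the other clusters, then (1) reduces to a problem within one cluster:
$$\min_{c\in\mathbb R^{d+1}}\sum_{j=1}^n|c^Tb_j|\quad\text{s.t.}\quad c^Tb_i=1.\tag{2}$$

**Definition 2.** Let $c_i$ solve (2), and let $T_i$ index the $q$ largest values of $|c_i^Tb_j|$. The *cluster graph* joins each $i$ to the elements of $T_i$.

### C. Theoretical Guarantees for One Cluster

Define
$$r=n^{-1/(m-1)},\qquad\gamma=\frac{(d+3)q-2}{d},\qquad\sigma=\min\Big(s,\frac{m-3}2\Big).$$
Put $\gamma'=\min(\gamma,(d-1)(q-1))$ if $d\ge2$, and $\gamma'=2q-2$ if $d=1$. Note that $\gamma'=\gamma$ when $d\ge4$ and $q\ge2$.

**Theorem 1.** *Fix $q$. In either model, let $P_n$ be the probability that the cluster graph is disconnected.*

*(a) If $q=1$, then $P_n\to1$.*

*(b) If $q\ge2$, then $P_n\lesssim r^{\sigma\gamma'-d}$.*

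*(c) If $q\ge2$ and $d\ge3$, then $P_n\ge(1-o(1))\big(1-\exp(-c\,r^{s\gamma-d})\big)$ for a constant $c>0$.*

For $d\ge4$ and $s\le d-2$ the bounds match: $P_n$ equals $\min(1,r^{s\gamma-d})$ up to logarithmic factors.

The exponent comes from a specific obstruction. A group of $q$ points has almost identical innovation components, which imposes $(d+1)(q-1)$ coincidences. Another $2q+d-1$ points almost tie with the group and hide it from all other rows. The total is $(d+3)q-2$. The main work is to show that no obstruction is cheaper.

### D. Theoretical Guarantees with the Truncated Model

**Theorem 2.** *Fix $K$ and $q$ in the Truncated Model, and suppose that*
$$(K-1)\mu_a\beta>\mu_b\sqrt{1-\beta^2}.\tag{3}$$
*Then the graph of Algorithm 1 is exact with probability tending to one if and only if*
$$q\ge2\quad\text{and}\quad s\big((d+3)q-2\big)>d^2.\tag{4}$$
*If $q=1$, or if the second inequality is strictly reversed, the probability tends to zero.*

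Condition (3) only serves to exclude false connections, and it holds for all large $K$. The least $q$ satisfying (4) is
$$q^*=\max\Big(2,\ \Big\lfloor\frac{d^2+2s}{s(d+3)}\Big\rfloor+1\Big).$$
It obeys $m/s-5<q^*\le\lceil m/s\rceil$, and $q^*=2$ whenever $s\ge m/3$. A single shared dimension already makes the requirement independent of $n$.

### E. Theoretical Guarantees with the Semi-Random Model

Truncation is unnecessary when the number of clusters grows.

**Theorem 3.** *In the Semi-Random Model, fix $q\ge2$ and let $K=\lceil n^\kappa\rceil$ with $\kappa>1/d$. The probability that the graph is exact tends to one if $\sigma\gamma'>d+\kappa(m-1)$. It tends to zero if $d\ge3$ and $s\gamma<d+\kappa(m-1)$.*

Thus a bounded $q$ always suffices. The two thresholds coincide when $d\ge4$ and $s\le d-2$.

## III. The Cost of Enhancing iPursuit

Enhanced iPursuit [1] removes from each point its projection on the $\hat s$ dominant left singular vectors of $\mathbf D$. It then renormalizes the points and runs Algorithm 1.

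We consider the case for which it was designed: $\hat s=s$, and $\operatorname{span}(\mathbf U)$ is the strictly dominant eigenspace of $\mathbb E\,\mathbf D\mathbf D^T$. The latter means
$$\frac{K\,\mathbb E\|a_j\|^2}{s}>\frac{\mathbb E\|b_j\|^2}{m-s}\,\Big\|\sum_k\hat{\mathbf U}_k\hat{\mathbf U}_k^T\Big\|.\tag{5}$$

**Theorem 4.** *Fix the subspaces in the Truncated Model. Assume (5), $\hat s=s$ and $m-s\ge6$. There are constants $c,C>0$ such that, with probability tending to one, the graph of Enhanced iPursuit is not exact if $q\le c\log n$, and is exact if $q=\lceil C\log n\rceil$.*

For example, take mutually orthogonal innovation components, $K$ large and $m/3\le s\le m-6$. Then (3) and (5) both hold. On the same data, iPursuit is exact with two entries per row, while Enhanced iPursuit is exact for no fixed number of entries.

## IV. Numerical Values

The table evaluates $q^*$ at $m=42$, a dimension used in the experiments of [1]. These are values of the limiting threshold, not simulation results.

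| $s$ | 1 | 2 | 5 | 10 | 13 | 14 to 40 |
|---|---|---|---|---|---|---|
| $q^*$ | 38 | 19 | 7 | 3 | 3 | 2 |

## V. Conclusion

The intersection of the subspaces makes false connections harder to avoid, but it also holds the sparsified clusters together. Condition (4) measures the second effect exactly. Removing the intersection and renormalizing gives up this benefit, so the number of retained entries must then grow with the sample size.

## References

[1] W. Li, M. Rahmani, P. Li. Provable data clustering via innovation search. arXiv:2108.06888.

[2] M. Rahmani, G. Atia. Innovation pursuit: a new approach to subspace clustering, arXiv:1512.00907; Subspace clustering via optimal direction search, arXiv:1706.03860.

[3] M. Rahmani. Provable clustering of a union of linear manifolds using optimal directions. arXiv:2201.02745.

[4] B. Nasihatkon, R. Hartley. Graph connectivity in sparse subspace clustering. CVPR, 2011.

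[5] Y. Wang, Y.-X. Wang, A. Singh. Graph connectivity in noisy sparse subspace clustering. arXiv:1504.01046.

[6] R. Heckel, H. Bölcskei. Robust subspace clustering via thresholding. arXiv:1307.4891.

[7] F. Xue, P. R. Kumar. The number of neighbors needed for connectivity of wireless networks. Wireless Networks 10, 2004.

[8] P. Balister, B. Bollobás, A. Sarkar, M. Walters. Connectivity of random k-nearest-neighbour graphs. Adv. Appl. Probab. 37, 2005.

[9] N. Broutin, L. Devroye, G. Lugosi. Connectivity of sparse Bluetooth networks. Electron. Commun. Probab. 20, 2015.

[10] J. Liu et al. Understanding and improving proximity graph based maximum inner product search. AAAI, 2020.

[11] P. Calka, T. Schreiber, J. Yukich. Brownian limits, local limits and variance asymptotics for convex hulls in the ball. Ann. Probab. 41, 2013.

[12] I. Bárány, D. Larman. Convex bodies, economic cap coverings, random polytopes. Mathematika 35, 1988.

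[13] D. Gale. Neighboring vertices on a convex polyhedron. In *Linear Inequalities and Related Systems*, 1956.

[14] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

[15] D. Haussler, E. Welzl. ε-nets and simplex range queries. Discrete Comput. Geom. 2, 1987.

## Proofs of Theorems and Auxiliary Lemmas

Put $\ell=\log n$, $\omega=\ell^2/\sqrt n$ and $p=2q+d-1$. We take $n$ large throughout.

**Lemma 1.** *Fix $\alpha>0$, and let $K$ be at most polynomial in $n$. W.o.p. the following hold for all $i$.*

*(i) Every solution of (2) makes an angle at most $\omega$ with $u_i$.*

*(ii) If $(K-1)\mu_a\|b_i\|\ge(1+\alpha)\mu_b\|a_i\|$, then every solution of (1) is orthogonal to the other clusters, and (1) reduces to (2).*

**Proof.** Write $\zeta_j=(a_j,b_j)$. The coordinates of $\operatorname{sgn}(z^T\zeta)\zeta$, indexed by $z$, form bounded VC classes. Their uniform empirical deviation has mean $O(n^{-1/2})$ [14]. By the bounded differences inequality, w.o.p. in every cluster
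$$\sup_z\Big\|\frac1n\sum_j\operatorname{sgn}(z^T\zeta_j)\zeta_j-\mathbb E\operatorname{sgn}(z^T\zeta)\zeta\Big\|\le\frac{\ell}{\sqrt n}.\tag{6}$$
For $z=(0,c)$ the expectation is $(0,\mu_bc/\|c\|)$.

At a solution $c$ of (2), some subgradient of the cost is a positive multiple of $b_i$. Almost surely no hyperplane through the origin contains more than $d$ of the $b_j$. So this subgradient, divided by $n$, is within $\ell/\sqrt n+d/n$ of $\mu_bc/\|c\|$. This proves (i).

For (ii), let $i$ lie in cluster 1. By the rank assumption, $w=\mathbf U^T\mathbf c$ and $z_k=\hat{\mathbf U}_k^T\mathbf c$ are free variables. The cost divided by $n$ is $\sum_kF_k(w,z_k)$, where $F_k$ averages $|w^Ta_j+z_k^Tb_j|$ over cluster $k$. The expectation of $F_k$ is a norm that is even in $z_k$. Hence (6) gives
$$F_k(w,z_k)\ge(\mu_a-o(1))\|w\|,\qquad F_1(w,z_1)\ge F_1(0,z_1)-o(1)\|w\|.$$

Let $n\phi$ be the value of (2), so that $\phi\le(\mu_b+o(1))/\|b_i\|$. The constraint gives $F_1(0,z_1)\ge\phi(1-\|a_i\|\|w\|)$. Adding these bounds shows that $\sum_kF_k>\phi$ when $w\ne0$. Since $\phi$ is attainable, $w=0$, and then $z_k=0$ for $k\ne1$. ∎

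Call a graph *admissible* if it is built as in Definition 2 from any unit vectors $c_i$ within angle $\omega$ of the $u_i$. By Lemma 1(i), it suffices to prove Theorem 1 simultaneously for all admissible graphs. This removes the dependence created by the linear programs.

**Charts.** Fix $e\in\mathbb S^d$. Choose the signs of the $b_j$ so that $e^Tb_j\ge0$, and write
$$b_j=(1-r^2h_j)e+rv_j,\quad v_j\in e^\perp\cong\mathbb R^d,\qquad\|b_j\|=1-r^2\varrho_j .$$
Then $\varrho_j\le h_j$ and $\|v_j\|^2\le2h_j$. A point $x\in e^\perp$ represents the direction $e+rx$, and
$$(e+rx)^Tb_j=1+r^2f_j(x),\qquad f_j(x)=v_j^Tx-h_j .$$

Let $x_j$ represent $\pm u_j$, and let $y_j$ represent $\pm c_j$. Let $Q$ be the ball $\|x\|\le\ell$. On $2Q$, angles are $(1+o(1))r$ times distances. So $\|x_j-y_j\|\le\xi:=2\omega/r$ if either point is in $Q$. Note that $\xi\lesssim r^\sigma$ and $nr^{d+s}=1$.

Call point $j$ *local* if $h_j\le\ell^2$.

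**Lemma 2.** *Let $\mathsf m$ be $n$ times the law of one point, restricted to local points. For $h_0\ge0$, $\delta,\theta>0$, a line $\Lambda$ and a set $E$:*

- *(M1) the $\mathsf m$-density of $h$ is $\lesssim\sqrt h\lesssim1$;*
- *(M2) $\mathsf m\{|h-h_0|\le\delta,\ \operatorname{dist}(v,\Lambda)\le\theta\}\lesssim\delta\,\theta^{d-1}$;*
- *(M3) $\mathsf m\{h_0\le\varrho\le h_0+\delta,\ x\in E\}\lesssim|E|\,\delta/\sqrt{h_0+\delta}$.*

*Also, $n\,\mathbb P(\varrho\le\ell^2)\lesssim r^{-d}$.*

**Proof.** The density of $b$ is proportional to $(1-\|b\|^2)^{s/2-1}$. So the $\mathsf m$-density of $(h,v)$ is a constant times
$$(2h-r^2h^2-\|v\|^2)^{s/2-1},\tag{7}$$
where the bracket is positive. Its integral over $v$ is $O(h^{(m-3)/2})$, which gives (M1). Its integral along any line in $v$ is $\lesssim1$, including for $s=1$, which gives (M2).

Finally, $\varrho$ and $x$ are independent. Their densities are of order $r^s\varrho^{s/2-1}$ on $[0,\ell^2]$, and $O(r^d)$, respectively. Use $\varrho^{s/2-1}\lesssim\varrho^{-1/2}$. ∎

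**Lemma 3.** *There is $\epsilon_0\lesssim r^\sigma$ such that w.o.p., in every chart:*

- *(E1) for $x\in Q$, each point giving one of the $q$ largest values of $|(e+rx)^Tb_j|$ is local and has $\|x_j-x\|\le2\sqrt\ell$;*
- *(E2) the number of local points is $\lesssim1$;*
- *(E3) every convex $P\subset Q$ with $|P|\ge\epsilon_0$ contains some $x_i$ at distance more than $\xi$ from its boundary.*

**Proof.** A cap of radius $r\sqrt\ell$ about a point $(0,c)\in\mathbb S^{m-1}$ contains on average order $\ell^{(m-1)/2}\ge\ell^3$ points. By Chernoff bounds over an $r$-net, every $(0,c)$ has $q$ points within distance $r\sqrt{2\ell}$. The largest values of $|c^Tb_j|$ belong to the points nearest to $\pm(0,c)$, so (E1) follows. Upper Chernoff bounds for caps of radius $2r\ell$ give (E2).

For (E3), the $\xi$-neighborhood of the boundary of a convex subset of $Q$ has volume $\lesssim\xi$. For suitable $\epsilon_0$, the remainder of $P$ is a convex set of volume at least $|P|/2$. By John's theorem it contains an ellipsoid of comparable volume. The corresponding cone has probability of order at least $r^d\epsilon_0$, which we may take to exceed $\ell^2/n$. Elliptic cones form a VC class. By the ε-net theorem [15], w.o.p. every such cone of probability at least $\ell^2/n$ contains some $u_i$. ∎

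**Colorings.** Assume (E1)–(E3), and suppose that an admissible graph is disconnected. Color the points red and blue, using both colors, so that every $T_i$ has the color of $i$.

Call $x\in Q$ *red-led* if a red local function attains $\max_jf_j(x)$. Call it *pure blue* if $q$ blue local functions strictly exceed all red local functions there, and define *pure red* likewise. A point that is pure in neither color is *mixed*. By (E1), these properties depend only on the direction and not on the chart.

The hyperplanes $f_j=f_{j'}$, for local $j,j'$, cut $Q$ into $\lesssim1$ open convex cells. A mixed cell contains no $y_i$, so its volume is below $\epsilon_0$. We can therefore fix $\epsilon=\ell^Cr^\sigma\ge\max(\xi,\epsilon_0)$ such that, in every chart,
$$\text{the mixed set has volume at most }\epsilon.\tag{8}$$

**Lemma 4.** *Let $d\ge2$, let $\nu\in\mathbb R^d$ be a unit vector, and let $\Sigma\subset\nu^\perp$ be a convex body of minimal width at least $w$. Suppose that for at least half of the $z\in\Sigma$, the line $z+\mathbb R\nu$ contains both a red-led point and a pure blue point of $Q$.*

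*Then there is a set $I$ of $q-1$ local blue points whose vectors $v_j$ lie within distance $\lesssim\epsilon/(w|\Sigma|)$ of a common line. This line passes through the distinct vectors $v_i,v_{i'}$ of two local points outside $I$.*

**Proof.** Put $\lambda=4\epsilon/|\Sigma|$. By (8) and Markov's inequality, for at least a quarter of the $z\in\Sigma$ the line contains both kinds of point and has mixed length at most $\lambda$.

On such a line, walk from a pure blue point to the first red-led point $x'$. No earlier point is pure red, so there is a pure blue point $x''$ within $2\lambda$ of $x'$. Let $i$ be a red leader at $x'$, and let $j_1,\dots,j_q$ be the $q$ leaders at $x''$. Each $f_{j_k}-f_i$ is nonpositive at $x'$ and positive at $x''$. By (E2), the same indices occur on a set $\Sigma'\subset\Sigma$ with $|\Sigma'|\gtrsim|\Sigma|$.

The hyperplane $f_{j_k}=f_i$ is the graph of an affine function $\psi_k$ over $\nu^\perp$, and $|\psi_k-\psi_1|\le2\lambda$ on $\Sigma'$. By convexity, a slab of thickness $\tau$ contains at most a fraction $(d-1)\tau/w$ of $\Sigma$. Hence $\|\nabla\psi_k-\nabla\psi_1\|\lesssim\lambda/w$.

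The normal $\nu-\nabla\psi_k$ has length at least one. It is parallel to $v_{j_k}-v_i$, whose length is $\lesssim1$. So $v_{j_k}$ is within $\lesssim\lambda/w$ of the line through $v_i$ and $v_{j_1}$. Take $I=\{j_2,\dots,j_q\}$. ∎

**Lemma 5** (cf. [12]). *Let $\Delta\subset Q$ be a $d$-simplex and let $V\ge\epsilon$. Take the union of the sets $\Delta\cap H$ of volume at most $V$, over closed half-spaces $H$. Its $\xi$-neighborhood $E(\Delta,V)$ has volume $\lesssim V$.*

**Proof.** Let $y$ be in the union, with barycentric coordinates $\lambda_0,\dots,\lambda_d$, of which $\lambda_0$ is the largest. The parallelepiped $\{|\lambda'_k-\lambda_k|\le\lambda_k/d\text{ for }k\ge1\}$ lies in $\Delta$ and is centered at $y$. So $H$ contains at least half of it. Therefore $\prod_{k=0}^d\lambda_k\le\tau:=CV/|\Delta|$.

The subset of $\Delta$ defined by this inequality has volume $O\big(|\Delta|\tau(1+\log_+(1/\tau))^{d-1}\big)\lesssim V$. Its complement in $\Delta$ is convex, so taking the $\xi$-neighborhood adds volume $\lesssim\xi\le V$. ∎

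**Proof of Theorem 1(b).** Consider a coloring as above.

*The case $d=1$.* By (E3), consecutive directions $\pm c_i$ on the circle are $O(r\epsilon)$ apart. So a red $c_i$ and a blue $c_{i'}$ are this close. Use the chart at the nearest point of a fixed $r\epsilon$-net. For $j\in T_i$ and $j'\in T_{i'}$, the function $f_j-f_{j'}$ is nonnegative at $y_i$ and nonpositive at $y_{i'}$. Thus $2q$ local points have values $h_j$ within $\lesssim\epsilon$ of each other. By (M1), this has probability $\lesssim(r\epsilon)^{-1}\epsilon^{2q-1}$, as required.

Now let $d\ge2$. Every unit ball in $Q$ meets some cell in volume $\gtrsim1$. It therefore contains a pure ball of radius $2\rho$, where $\rho=\ell^{-C_1}$ and $C_1$ is a sufficiently large constant. Call a color *thick* if some spherical cap of radius $r\rho$ is pure in that color.

*Both colors are thick.* The open $3r$-neighborhoods of the centers of such red and blue caps cover the connected sphere, so a red one meets a blue one. Hence, in the chart at some point of a fixed $r$-net, $Q$ contains a pure red ball and a pure blue ball of radius $\rho/2$.

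Apply Lemma 4 with $\nu$ along the line of their centers and $\Sigma$ their common projection. By (M1) and (M2), this case has probability $\lesssim r^{-d}\epsilon^{(d-1)(q-1)}$.

*One color, say red, is not thick.* Give the label $0$ to the red point with the longest $b_j$, and use the chart at $e=u_0$. Then $f_0\equiv-h_0$ and $\|y_0\|\le\xi$. Moreover,
$$h_j\ge\varrho_j\ge\varrho_0=h_0\quad\text{for every red }j.\tag{9}$$
The set $T_0$ is red and local, so $h_0\le\ell^2$. Every unit ball in $Q$ contains a pure blue point. Taking $p$ such points more than $4\sqrt\ell$ apart, (E1) shows that there are at least $p$ local blue points.

Let $V$ be the larger of $2\epsilon$ and the volume of the part of $Q$ that is not pure blue. We derive three sets of constraints in terms of $V$.

*Step 1: large $V$ forces collinearity.* If $V=2\epsilon$, put $I=\emptyset$. Otherwise (8) gives a pure red cell $P$ with $|P|\gtrsim V$. Let $w$ be its minimal width, attained in direction $\nu$. Its inradius lies between $w/(2d)$ and $2\rho$.

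Shrink $P$ by a factor of two about its incenter, and let $\Sigma$ be the projection of the result on $\nu^\perp$. Then $\Sigma$ has minimal width at least $w/2$, and $w|\Sigma|\gtrsim V$. Each line over $\Sigma$ contains a point of $P$ at distance at least $w/(4d)$ from the boundary of the ball $Q$. So its length inside $Q$ is at least $\sqrt w$.

If half of these lines had no pure blue point, we would have $V\ge|\Sigma|\sqrt w/2\gtrsim V/\sqrt w$. The implied factor does not depend on $C_1$, and $w\le4d\rho$. So this is impossible for large $C_1$. Lemma 4 now gives a set $I$ of $q-1$ blue points with
$$\operatorname{dist}(v_j,\Lambda)\lesssim\epsilon/V\qquad(j\in I),\tag{10}$$
where $\Lambda$ is determined by two local points outside $I$.

*Step 2: small $V$ forces near ties.* Let $i\in T_0$ lead at $y_0$. Rank the local blue points by their gaps $f_i(y_0)-f_j(y_0)\ge0$, smallest first. Let $J$ consist of the first $p$. Let $\delta_1\le\dots\le\delta_p$ be their gaps, capped at $1$.

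Let $L=1+\max\|v_j-v_i\|\lesssim1$, the maximum being over local $j$. Choose an orthonormal basis $e_1,\dots,e_d$ such that $v_j-v_i\in\operatorname{span}(e_1,\dots,e_k)$ when $j$ has rank $2q-1+k$. Consider the box
$$R=\{x:\ |e_k^Tx|\le\delta_{2q-1+k}/(dL),\ 1\le k\le d\}.$$
For $x\in R$, no blue function of rank at least $2q$ exceeds $f_i$ at $y_0\pm x$. Each of the first $2q-1$ exceeds $f_i$ for at most one of the two signs. Hence one of the points $y_0\pm x$ is not pure blue, and $V\ge|R|/2$. This gives
$$\delta_{2q}\cdots\delta_p\lesssim V.$$

Replace each $\delta_k$ by $\max(\delta_k,\epsilon)$. The bound persists because $\epsilon\le V$ and all factors are at most one. By monotonicity,
$$\delta_{2q}\lesssim V^{1/d},\qquad\delta_1\cdots\delta_p\lesssim V^{p/d}.\tag{11}$$
By (9) and $f_i(y_0)\ge-h_0$, we have $|f_i(y_0)+h_0|\lesssim\xi$. Therefore
$$|h_j-h_0|\lesssim\delta_k\quad\text{for the point }j\in J\text{ of rank }k.\tag{12}$$
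For a capped gap, this holds simply because both points are local.

Choose $A\subset T_0\setminus\{0\}$ of size $q-1$. At $y_0$ its functions are at least as large as every blue function. Together with (9), this gives
$$0\le\varrho_j-h_0\le h_j-h_0\lesssim V^{1/d}\qquad(j\in A).\tag{13}$$

*Step 3: small $V$ confines the directions of $A$.* Let $Q_0$ be a cube inscribed in $Q$. Divide it into polytopes according to which local blue function outside $I$ is largest. Triangulate each polytope without adding vertices.

Let $j\in A$. By (E1), $y_j\in Q_0$, so $y_j$ lies in one of these simplices $\Delta$. Let $f_{j'}$ be the largest blue function outside $I$ on $\Delta$. Since $T_j$ is red, a red function $f_{i'}$ leads at $y_j$. On $\Delta\cap\{f_{i'}\ge f_{j'}\}$, the only blue functions that can exceed $f_{i'}$ are those of $I$, and there are fewer than $q$ of them. This set therefore has no pure blue point, so its volume is at most $V$. It contains $y_j$, and hence $x_j\in E(\Delta,V)$.

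Form the arrangement consisting of the facets of $Q_0$ and all hyperplanes $f_k=f_{k'}$ with $k,k'$ local and outside $A\cup I$. Let $E$ be the union of $E(\Delta,V)$ over all simplices in $Q_0$ spanned by vertices of this arrangement. By (E2) and Lemma 5,
$$x_j\in E\quad(j\in A),\qquad|E|\lesssim V.\tag{14}$$
The set $E$ depends only on $V$ and the points outside $A\cup I$. In particular, it does not depend on the coloring.

*Step 4: counting.* Round $V$ and the $\delta_k$ up to powers of two, which leaves $\lesssim1$ choices. Take a union bound over these values and over the labels of $0$, $A$, $I$ and $J$. Only $I$ and $J$ can overlap. Conditions (10)–(14) no longer mention colors. Expose the points in the following order, absorbing the $n$ choices of each label into its probability.

1. Point $0$ contributes $\lesssim r^{-d}$ and fixes the chart.
2. Next expose all points outside $A\cup I$, discarding outcomes that violate (E2). By (12) and (M1), a point of $J\setminus I$ of rank $k$ contributes $\lesssim\delta_k$. At least $q-1$ of these points have rank at most $2q$. For $q-1$ such points, use the stronger bound $\delta_k(h_0+V^{1/d})^{1/2}$ from (M1).
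3. By (13), (14) and (M3), each point of $A$ contributes $\lesssim V^{1+1/d}(h_0+V^{1/d})^{-1/2}$.
4. There are now $\lesssim1$ choices of $\Lambda$. By (10), (12) and (M2), each point of $I$ contributes $\lesssim(\epsilon/V)^{d-1}$, times $\delta_k$ if it has rank $k$ in $J$.

The square roots cancel, and $p/d+(q-1)(1+1/d)=\gamma$. By (11), the probability is
$$\lesssim r^{-d}\,V^{\gamma}\,(\epsilon/V)^{(d-1)(q-1)}\lesssim r^{-d}\epsilon^{\gamma'},$$
since $\epsilon\le V\lesssim1$. This also covers $I=\emptyset$, where $\epsilon/V$ is of constant order. Finally, $\epsilon\lesssim r^\sigma$. ∎

**Proof of Theorem 1(c) and (a).** For (c), put $\eta=r^{s/d}$. Then $r\eta=n^{-1/d}$, so $\xi=o(\eta)$ because $d\ge3$.

Gale's lemma [13] gives $p$ distinct unit vectors $g_1,\dots,g_p\in\mathbb R^d$ such that every open hemisphere contains at least $q$ of them. By compactness, there is $\alpha\in(0,1/10)$ such that each unit vector $z$ has $g_k^Tz\ge3\alpha$ for at least $q$ indices $k$. Decrease $\alpha$ so that the balls of radius $\alpha$ about the $g_k$ are disjoint.

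Call a point $0$ a *trap* if $1\le\varrho_0\le2$ and the following hold in the chart at $u_0$.

1. Another $q-1$ points have $\|v_j\|\le\alpha\eta/10$ and $0\le h_j-h_0\le\alpha\eta/10$. Together with $0$ they form a set $S$.
2. For each $k\le p$, one point has $\|v_j-g_k\|\le\alpha$ and $\alpha\eta/2\le h_j-h_0\le\alpha\eta$. These form a set $B$.
3. No other point has $h_j\le10$ or $\|x_j\|\le2\eta$.

We claim that $S$ is then a component of every admissible graph.

If $i\in S$, then $\|y_i\|\le\alpha\eta/9$. At $y_i$, the functions of $S$ are at least $-h_0-\alpha\eta/10-O(\eta^2)$, and those of $B$ are at most $-h_0-\alpha\eta/4$. All other points are farther from $\pm(0,c_i)$ by condition 3. So $T_i=S$.

If $i\notin S$, then $c_i=\lambda e+z$ with $z\perp e$ and $\|z\|>r\eta|\lambda|$. Given $j\in S$, choose the sign of $c_i$ so that $c_i^Tb_j\ge0$. At least $q$ points $j'\in B$ have $z^T(v_{j'}-v_j)\ge\alpha\|z\|$. For these,
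$$c_i^T(b_{j'}-b_j)\ge\alpha r\|z\|-\alpha r^2\eta|\lambda|>0.$$
So $j\notin T_i$, and the claim follows.

Take first a Poisson sample of mean size $n-n^{2/3}$. The density (7) is of constant order on the regions in conditions 1 and 2. The region in condition 3 contains $O(1)$ points on average. So a given point with $\varrho_0\in[1,2]$ is a trap with probability at least $c\,\eta^{(d+1)(q-1)+p}=c\,r^{s\gamma}$.

Choose order $r^{-d}$ caps of radius $r$ in $\mathbb S^d$, at mutual distance at least $100r$ up to sign. The expected number of points with direction in a given cap and $\varrho\in[1,2]$ is of constant order. A cap holds at most $q+p$ traps, since each has $h\le10$ in the chart of any other. By the Mecke formula, it therefore holds a trap with probability at least $c'r^{s\gamma}$. These events involve disjoint regions, so they are independent.

W.o.p. the Poisson sample can be completed to $n$ points by adding at most $2n^{2/3}$ independent points. These destroy a given trap with probability $O(n^{-1/3})$. This proves (c).

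For (a), a point with $\varrho_0\in[1,2]$ and no other $h_j\le10$ in its chart has $T_0=\{0\}$. Each cap holds such a point with probability bounded below. By the same argument, two exist with probability tending to one. When $q=1$, each vertex has one outgoing edge, so these two points lie in different components. ∎

**Proof of Theorem 2.** By (3) and Lemma 1, the graph is w.o.p. the disjoint union of the $K$ cluster graphs. Condition (4) says that $q\ge2$ and $s\gamma>d$. We check that it implies $\sigma\gamma'>d$.

Let $d\ge4$, so that $\gamma'=\gamma>2$. If $\sigma=s$, there is nothing to prove. Otherwise $s\ge d-1$, so $\sigma\ge d-3/2$ and $\sigma\gamma>2d-3>d$.

Let $d\le3$. Then $m\ge8$ gives $\sigma\ge5/2$. Also $\gamma'\ge1$, and $\gamma'\ge2$ when $d=3$. So again $\sigma\gamma'>d$.

Theorem 1(b) now gives sufficiency. The case $q=1$ is Theorem 1(a). If $q\ge2$ and $s\gamma\le d$, then $d\ge3$ because $\gamma>2$. By Theorem 1(c), $P_n$ stays bounded away from zero, and it tends to one if $s\gamma<d$. ∎

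**Proof of Theorem 3.** For any constant $C$, some point has $\|b_i\|\le C/K$ with probability $O(nK\cdot K^{-(d+1)})=o(1)$. So Lemma 1(ii) applies to all points with probability tending to one.

Since $K$ is of order $r^{-\kappa(m-1)}$, the first claim follows from Theorem 1(b) and a union bound. For the second, the clusters contain traps independently, each with probability at least $c\min(1,r^{s\gamma-d})$. The sum of these probabilities diverges. ∎

**Proof of Theorem 4.** W.o.p., $\mathbf D\mathbf D^T/n$ is within $O(\omega)$ of its mean. By (5) and the Davis–Kahan theorem, the projector $\Pi$ used by the enhancement is within $O(\omega)$ of the projector $\Pi_0$ on $\sum_k\operatorname{span}(\hat{\mathbf U}_k)$. Since $\|b_j\|\ge\beta$, the enhanced points of cluster $k$ are $\hat{\mathbf U}_ku_j+O(\omega)$.

We may restrict $\mathbf c$ to the range of $\Pi$. Put $z_k=\hat{\mathbf U}_k^T\mathbf c$. On the ranges of $\Pi$ and $\Pi_0$ we have $\|\mathbf c\|=O(\sum_k\|z_k\|)$. By (6) applied to the $u_j$, the cost there is $n(\mu+O(\omega))\sum_k\|z_k\|$ for a constant $\mu>0$.

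Let $i$ lie in cluster 1. Compare the optimum with the vector in the range of $\Pi_0$ that has $z_1=u_i$ and all other $z_k=0$, rescaled to be feasible. At the optimum,
$$\sum_k\|z_k\|\le1+O(\omega),\qquad z_1^Tu_i=1+O(\omega).$$
Hence $\|z_1\|=1+O(\omega)$, $\|z_1-u_i\|=O(\sqrt\omega)$, and $z_k=O(\omega)$ for $k\ne1$.

Entries between clusters are thus $O(\omega)$, and they are not kept when $q=O(\log n)$. Within a cluster, $\mathbf W_{ij}=\cos(\theta_{ij}+O(\sqrt\omega))+O(\omega)$, where $\theta_{ij}$ is the angle between the lines of $u_i$ and $u_j$. Consequently $\mathbf W_{ij}>\mathbf W_{ij'}$ whenever $\theta_{ij'}>\theta_{ij}+C\sqrt\omega$. Since $d\ge5$, this tolerance is $o(n^{-1/d})$. The classical nearest-neighbor arguments [7], [8] now apply, as follows.

For the lower bound, put $R=(q/n)^{1/d}$. Around a center $e$, require:

- at least $q$ of the $u_j$ within distance $R$;
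- none at distance between $R$ and $5R$;
- at least $q$ within $R/2$ of each point of a maximal $R$-separated subset of the sphere of radius $6R$.

The central points are within $2R$ of each other and at least $4R$ from the rest. A point at distance $\tau\ge5R$ from $e$ has $q$ outer points within $|\tau-6R|+3R/2$, while every central point is at least $\tau-R$ away. So no edge leaves the central group.

In a Poisson sample this pattern has probability at least $e^{-C'q}$, and there are order $n/q$ disjoint places for it. For $q\le c\log n$ with $c$ small, it occurs with probability tending to one. Completing the sample as before destroys it with probability $O(qn^{-1/3})$.

For the upper bound, put $R=(C_0\log n/n)^{1/d}$. Choose $C_0$ and then $C$ large. With probability tending to one, in each cluster every ball of radius $R$ contains a point, and every ball of radius $4R$ contains at most $C\log n$ points. Points at distance at most $3R$ are then adjacent, so each cluster is connected. ∎
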